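# Online Bandit Nonlinear Control with Unknown Settling Time: Exact Thresholds for Stability and Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much must be known about the stabilizing controller in online bandit nonlinear control. A supervisor switches among $N\ge2$ controllers on an unknown Lipschitz plant with bounded disturbances. One controller is input-to-state stable in the general, class $\mathcal{KL}$ sense and settles in a known target ball. The prior knowledge is an arbitrary set of possible growth orders for its settling time as a function of the initial state norm. For every such set, we determine the best worst-case probability of stability and of sublinear regret. Each equals either $1$ or $1/N$, the value of a blind guess. Stability has probability one exactly when a single function bounds each possible order infinitely often. Sublinear regret has probability one exactly when a single function bounds each order eventually. We also consider continuous families of plants with a compact parameter set, each stabilized by some controller in the pool. A randomized supervisor always stabilizes such a family almost surely, whereas one planar family with a scalar parameter defeats every deterministic control law.

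## 1 Introduction

A switching supervisor controls an unknown system $x_{t+1}=f(x_t,u_t,w_t)$ by selecting, along a single trajectory, from a finite pool of controllers. Some of these may destabilize the system. In *online bandit nonlinear control*, the supervisor also observes the cost of each step and competes with the best stabilizing controller. The appeal of this approach is its modest premise: the designer need only put one good controller in the pool.

Existing guarantees use more than this premise. Li et al. (2023) assume an exponential envelope for the good controller. Kim and Lavaei (2024) set out to replace exponential by asymptotic stability. They point out that an asymptotically stabilizing controller may take arbitrarily long to reveal itself, and they introduce growing batches to cope with this. Their algorithm still takes as input an envelope that is linear in the initial state.

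In this paper, we allow general asymptotic stability and determine exactly what must be known about the settling time.

**Motivation and contribution.** Consider the saturated loop
$$x_{t+1}=x_t-\max\{-1,\min\{1,x_t\}\}+w_t,\qquad |w_t|\le 1/2 .$$
It needs time of order $r$ to settle from distance $r$. Any envelope that is linear in the initial state forces time $O(\log r)$, so it excludes this loop. Once such loops are admitted, it is not clear that longer trials help. Each failed trial may move the state to a place where the good controller is slower still.

We describe prior knowledge by a set $\mathcal T$ of possible growth orders of the settling time. For Lipschitz plants, bounded disturbances and a known target ball, we prove the following.

1. **Two exact thresholds (Theorem 4.1).** Stability can be guaranteed almost surely if and only if some $g$ satisfies $\liminf\psi/g<\infty$ for all $\psi\in\mathcal T$. For sublinear regret against stabilizing controllers that forget their initial state, the condition is the same with $\limsup$. When either condition fails, the corresponding worst-case success probability is exactly $1/N$.
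2. **The premise alone gives nothing beyond a guess (Theorem 4.3).** This holds for an explicit plant with one unknown scalar parameter, even if arbitrary inputs are allowed.
3. **Randomization is sufficient, and can be necessary (Theorems 4.4 and 4.5).** Suppose that the pool contains a stabilizing controller for *every* member of a continuous family with compact parameter set. Then a randomized supervisor stabilizes each member almost surely. Deterministic laws can all fail, and stability in expectation can be impossible.

**Algorithm design.** Two ideas are involved.

1. We randomize both the controller on trial and the scale of the state at which it is tried. A bound that holds only at infinitely many unknown scales is then enough.
2. We suspend a controller that fails a test, and later readmit it under a looser test. Readmissions are rare enough that recovering from them has negligible cost.

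*Table 1: Best worst-case probabilities. The terms are defined in Section 2 and Theorem 4.4.*

| Prior knowledge | Stability | Sublinear regret |
|---|---|---|
| Bounded prior (includes the envelopes of Li et al. and of Kim and Lavaei) | $1$ | $1$ |
| Intermittently bounded, but not bounded | $1$ | $1/N$ |
| Any other prior (includes no knowledge) | $1/N$ | $1/N$ |
| Covered compact family of Lipschitz plants | $1$ | $1$ |

**Related works.** *Universal stabilization* of linear plants needs very little prior information (Mårtensson, 1985; Fu and Barmish, 1986; Miller and Davison, 1989). We borrow from this literature the idea of retrying controllers with rapidly growing allowances. Pomet (1992) discusses sufficient information for nonlinear regulation. Nonlinear supervisory control typically relies on estimators, Lyapunov functions or suitable test functionals (Hespanha et al., 2003; Angeli and Mosca, 2002; Stefanovic and Safonov, 2008). Ho et al. (2021) use a robust control oracle.

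*Limits of feedback* were established by Guo (1997) and Xie and Guo (2000), and recently by Liu (2026). The obstruction there is the size or growth of the uncertainty in the dynamics. In our counterexamples to stability, that uncertainty is uniformly bounded and one of finitely many known controllers works.

*Online switching control* was studied by Li et al. (2023), who combine falsification with mini-batched bandit algorithms (Auer et al., 2002; Arora et al., 2012). They also remark that unknown exponential parameters can be enlarged until stability is reached. Recent work treats linear candidate models (Sun and Jadbabaie, 2026) and known dynamics with exponentially stabilizing controllers (Nakamura et al., 2026). Our regret algorithm builds on this combination and on the growing batches of Kim and Lavaei.

*Learning in general environments* meets related obstacles. Ryabko and Hutter (2008) give sufficient conditions based on recovery from mistakes. Lattimore and Hutter (2011) use diagonal arguments against exploration, and thresholds of the form $1/N$ occur in inductive inference (Pitt, 1989). Our two conditions are the classical notions of bounded and non-dominating families (Blass, 2010), whose link with compactness goes back to Hurewicz (1927). We know of no earlier use of them to characterize stabilization or regret.

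**Outline.** Section 2 sets up the problem, and Section 3 gives the algorithms. Section 4 states the results. Section 5 constructs the three counterexamples, and Section 6 concludes. The appendices complete all proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B(r)$ for the closed ball of radius $r$ about the origin, and $\mathbf e_i$ for the unit vectors. Let $\mathbb N=\{1,2,\dots\}$, $\mathbb Z_+=\mathbb N\cup\{0\}$, $z_+=\max\{z,0\}$ and $\operatorname{sat}(z)=\min\{z_+,1\}$. A class $\mathcal K$ function is continuous, increasing and zero at zero. A function $\beta(r,t)$ is of class $\mathcal{KL}$ if it is of class $\mathcal K$ in $r$ and decreases to zero in $t$.

## 2 Problem Formulation

The plant is $x_{t+1}=f(x_t,u_t,w_t)$, where $x_t\in\mathbb R^n$ and $\|w_t\|\le w_{\max}$. The disturbances and the costs $c_t$ are arbitrary but fixed in advance. At time $t$, a *supervisor* observes $x_t$, selects $I_t\in\{1,\dots,N\}$, applies $u_t=\pi_{I_t}(x_t)$ and observes $c_t(x_t,u_t)$. Its decisions are measurable functions of its observations and a random seed. A *control law* is defined likewise but may apply any input. Both may know the pool, $x_0$, $w_{\max}$ and a target radius $\rho>0$. Throughout, $N\ge2$.

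**Assumption 2.1 (Dynamic).** The map $f$ is globally Lipschitz.

**Assumption 2.2 (Cost functions).** There is $L_c$ such that $|c_t(0)|\le L_c$ and $|c_t(z)-c_t(z')|\le L_c(1+\|z\|+\|z'\|)\|z-z'\|$ for all $t$ and all state–input pairs $z,z'$.

**Definition 2.3 (Stabilizing controller).** A controller is *stabilizing* if there are $\beta\in\mathcal{KL}$ and $\gamma\ge0$ with $\gamma w_{\max}<\rho$ such that its closed loop satisfies
$$\|x_t\|\le\beta(\|x_0\|,t)+\gamma w_{\max}\tag{1}$$
for all initial states, admissible disturbances and times.

This is input-to-state stability (Sontag, 1989) at the given disturbance level.

**Definition 2.4 (Benchmark controller).** Let $\delta_i(r,t)$ be the supremum of $\|x_s-\tilde x_s\|$ over $s\ge t$ and over pairs of trajectories of $\pi_i$ that start in $B(r)$ and share their disturbances. A stabilizing controller is a *benchmark* if $\delta_i(r,t)\to0$ as $t\to\infty$ for every $r$. For a benchmark, set
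$$H_i(\ell)=\sum_{t<\ell}\delta_i(\bar r,t),\qquad \bar r=\beta(\|x_0\|,0)+\rho .$$
Note that $H_i(\ell)=o(\ell)$.

**Assumption 2.5 (Controller pool).** All controllers are globally Lipschitz, and at least one is stabilizing.

Our algorithms know neither $\beta$ and $\gamma$ nor any constant in these assumptions.

**Remark 2.6.** Kim and Lavaei take $\beta(r,t)=\beta_0(t)r$ with $\beta_0\le1$. Choose $s$ with $\beta_0(s)\le1/2$ and apply (1) repeatedly. This gives $\|x_t\|\le2^{-\lfloor t/s\rfloor}\|x_0\|+3\gamma w_{\max}$. Up to a factor of three in the gain, their notion is therefore exponential. To go beyond it, one must allow nonlinear dependence on $r$.

**Definition 2.7 (Settling time).** For $r\in\mathbb N$, let $\tau_i(r)$ be the least $s\in\mathbb N$ such that every trajectory of $\pi_i$ from $B(r)$ lies in $B(\rho)$ at all times $t\ge s$. It is $\infty$ if there is no such $s$. Let $\tau_*=\min_i\tau_i$.

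These functions are nondecreasing, and $\tau_i$ is finite when $\pi_i$ is stabilizing.

**Definition 2.8 (Prior).** A *prior* is a nonempty set $\mathcal T$ of nondecreasing functions $\psi:\mathbb N\to\mathbb N$ with $\psi(r)\ge r$. An instance satisfying the three assumptions is *consistent* with $\mathcal T$ if $\tau_i=O(\psi)$ for some stabilizing $\pi_i$ and some $\psi\in\mathcal T$. The prior is

- *bounded* if some $g:\mathbb N\to\mathbb N$ has $\limsup_{r}\psi(r)/g(r)<\infty$ for all $\psi\in\mathcal T$;
- *intermittently bounded* if some $g:\mathbb N\to\mathbb N$ has $\liminf_{r}\psi(r)/g(r)<\infty$ for all $\psi\in\mathcal T$.

Every countable prior $\{\psi_1,\psi_2,\dots\}$ is bounded by $g(r)=\max_{j\le r}\psi_j(r)$. The prior $\{\psi:\liminf\psi(r)/r<\infty\}$ is only intermittently bounded, since a member may repeatedly jump as high as it likes and then stay flat. The prior containing all functions is neither.

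**Definition 2.9 (Stability and regret).** A run is *stable* if $\limsup_T\frac1T\sum_{t<T}\|x_t\|\le\rho$. For a benchmark $\pi_i$ with trajectory $x^i_t$ from $x_0$, let
$$\mathrm{Regret}_T(i)=\sum_{t<T}\big[c_t(x_t,u_t)-c_t(x_t^i,\pi_i(x_t^i))\big].$$
Define
$$p_{\rm stab}(\mathcal T)=\sup\,\inf\ \Pr(\text{the run is stable}),$$
$$p_{\rm reg}(\mathcal T)=\sup\,\inf\ \Pr\big(\limsup_T \mathrm{Regret}_T(i)/T\le0\big).$$
The suprema are over supervisors. The infima are over consistent instances with $N$ controllers, in any dimension, and for $p_{\rm reg}$ also over their benchmarks.

Drawing one controller uniformly and keeping it forever shows that both values are at least $1/N$.

## 3 Algorithm Description

Both algorithms take $\rho$ and a nondecreasing function $g:\mathbb N\to\mathbb N$. Define radii and trial lengths by
$$r_1=\lceil\rho\rceil+2,\qquad r_{k+1}=r_k^{\,g(r_k)+2},\qquad \ell_k=g(r_{k+1}).$$
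In particular, $r_k\ge2^k$ and $\ell_k\le r_{k+2}$.

> **Algorithm 1 (Random trials).** Start from an index $k$, by default $k=1$.
> 1. Increase $k$, if necessary, until the current state lies in $B(r_k)$.
> 2. Draw a controller uniformly from the pool.
> 3. Apply it until the first time at which at least $\ell_k$ steps have elapsed and the state is outside $B(\rho)$. This is a *trial with index $k$*, and it may last forever.
> 4. Add $2$ or $3$ to $k$ with equal probability, and return to Line 1.

Line 4 advances by at least two because of Lemma 3.1 below. The increment is random because $g$ might be a valid bound only at indices of one parity.

Assumptions 2.1 and 2.5 give a constant $A\ge1$ such that, under every controller in the pool,
$$1+\|x_{t+1}\|\le A(1+\|x_t\|).\tag{2}$$

**Lemma 3.1.** *If $r_k\ge A$, all states of a trial with index $k$, including its final state, lie in $B(r_{k+2})$.*

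*Proof.* Each such state is reached within $\ell_k$ steps from $B(r_k)$, or in one step from $B(\rho)\subset B(r_k)$. Its norm is at most $A^{\ell_k}(1+r_k)\le r_{k+1}^{\ell_k+1}\le r_{k+2}$. ∎

A *rescue from index $q$* runs Algorithm 1 from $k=q$ and stops as soon as the state is in $B(\rho)$. Let $q_s$ be the largest $q\in\mathbb N$ with $r_{4q}^5\le s$, or $1$ if there is none. Then $q_s\to\infty$ and $q_s^5\le s$.

> **Algorithm 2 (Learning with readmission).** Begin with a rescue from index $1$ and with no controller suspended. For each stage $s=1,2,\dots$, set $q=q_s$ and start a new copy of the bandit algorithm Exp3.P with $4^s$ rounds and confidence parameter $64^{-s}$. If $q$ has just increased, lift all suspensions. Each round is one *batch*:
> 1. If every controller is suspended, lift all suspensions.
> 2. Obtain a controller from Exp3.P. If it is suspended, substitute the first one that is not.
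> 3. Apply it for $2^s$ steps. The batch *fails*, and stops at once, if the state leaves $B(\rho+q)$, or is outside $B(\rho)$ after at least $q$ steps.
> 4. If the batch succeeds with total cost $Y$, report the loss $\operatorname{sat}\big(\frac12+\frac{Y}{2s2^s}\big)$. If it fails, report $0$, suspend the applied controller, and perform a rescue from index $q$.

Since $q_s\le2^s$, every batch starts in $B(\rho)$. Both algorithms use the state only through its norm, apart from evaluating the selected controller.

## 4 Main Results

**Theorem 4.1 (Exact thresholds).** *For every $N\ge2$ and every prior $\mathcal T$,*
$$p_{\rm stab}(\mathcal T)=\begin{cases}1&\text{if $\mathcal T$ is intermittently bounded,}\\ 1/N&\text{otherwise,}\end{cases}\qquad p_{\rm reg}(\mathcal T)=\begin{cases}1&\text{if $\mathcal T$ is bounded,}\\ 1/N&\text{otherwise.}\end{cases}$$
*In each case the supremum is attained.*

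The proof is assembled in Section 4.2.

### 4.1 Stability

**Theorem 4.2 (Stabilization).** *Let Assumptions 2.1 and 2.5 hold, and suppose that $\tau_*(r)\le g(r)$ for infinitely many $r$. Then, almost surely, Algorithm 1 makes finitely many trials and $\|x_t\|\le\rho$ for all large $t$. If $\tau_*(r)\le g(r)$ for all large $r$, the Lipschitz conditions are not needed.*

**Theorem 4.3 (Optimality of a blind guess).** *There is a jointly continuous family $x_{t+1}=F^\theta(x_t,u_t)+w_t$ on $\mathbb R^N$, with $\theta\in[0,N]$, $w_{\max}=1$, $\rho=2$, zero costs, a fixed initial state and a fixed pool, with the following properties.*

*(a) The maps $F^\theta$ share a global Lipschitz constant. Unless $\theta$ is a dyadic rational, some controller satisfies (1) with $\gamma=1$ and $\beta(r,t)=\kappa_\theta(r)2^{-t}$, where $\kappa_\theta\in\mathcal K$.*

*(b) For every randomized control law, admissible disturbance sequence and $\varepsilon>0$, there is a non-dyadic $\theta$ for which*
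$$\Pr(\|x_t\|\to\infty)\ge1-1/N-\varepsilon .$$

Here the gain and the exponential decay rate are known. The only unknown part of the envelope is its dependence on the initial state.

**Theorem 4.4 (Covered families).** *Let $\Theta$ be a metric space that is a countable union of compact sets. Let $f_\theta(x,u,w)$ be jointly continuous, and let the controllers be continuous. Suppose that the family is* covered*: for every $\theta\in\Theta$, some controller is stabilizing for $f_\theta$.*

*Then there is one $g$ such that, for each $\theta$, $\tau_*^\theta(r)\le g(r)$ for all large $r$. With this $g$, Algorithm 1 has the guarantee of Theorem 4.2 for every $\theta$ and every initial state. If $\Theta$ is compact, $g$ can be chosen so that the expected number of trials is at most $N$.*

**Theorem 4.5 (Necessity of randomization).** *There is a jointly continuous, covered family $x_{t+1}=F^\theta(x_t,u_t)+w_t$ on $\mathbb R^2$, with $\theta\in[0,2\pi]$, a scalar input, two controllers and a common global Lipschitz constant, such that the following holds for a fixed initial state and zero disturbances and costs.*

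*(a) For every deterministic control law, there is $\theta$ with $\|x_t\|\ge8t$ for all $t$.*

*(b) For every randomized control law, there is $\theta$ with $\mathbb E\|x_t\|\ge8\sqrt t$ for all $t$.*

Theorem 4.4 rests on the following lemma.

**Lemma 4.6.** *In the setting of Theorem 4.4, $\sup_{\theta\in K}\tau_*^\theta(r)<\infty$ for every compact $K\subset\Theta$ and every $r\in\mathbb N$.*

*Proof.* By monotonicity we may assume $r\ge\rho$. Fix $\theta$, a stabilizing controller for it, and $s\in\mathbb N$ with $\beta(r,s)+\gamma w_{\max}<\rho$. Under this controller, $\max_{s\le t\le2s}\|x_t\|$ is continuous in the parameter, in $x_0\in B(r)$ and in the first $2s$ disturbances. The last two range over compact sets. Hence the maximum stays below $\rho$ for all parameters $\theta'$ in a neighborhood of $\theta$.

For these parameters $x_s\in B(r)$, so the bound can be applied again from the times $s,2s,\dots$. Thus $\tau_*^{\theta'}(r)\le s$. Finitely many such neighborhoods cover $K$. ∎

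*Proof sketch of Theorems 4.2–4.5.* At every scale where $g$ is valid, Algorithm 1 has a constant probability of trying a suitable controller. Lemma 4.6 supplies a $g$ for covered families. The suitable controller may change from one scale to the next, and Example 2 uses this to defeat deterministic laws. In Example 1, a law must either commit to one controller without evidence or abandon each of them too early. Appendix A gives the complete proofs.

**Remark 4.7.** Theorem 4.3 shows that coverage cannot be relaxed to allow countably many exceptional parameters, even if the true parameter is promised not to be one of them.

### 4.2 Regret

**Theorem 4.8 (Regret bound).** *Let Assumptions 2.1, 2.2 and 2.5 hold, and suppose that $\tau_*(r)\le g(r)$ for all large $r$. Under Algorithm 2, there is an almost surely finite random variable $C$, depending on the instance, such that for all $T\ge2$ and all benchmarks $\pi_i$,*
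$$\sum_{t<T}\|x_t\|\le\rho T+C\,T^{2/3}\log T,\tag{3}$$
$$\mathrm{Regret}_T(i)\le C\,T^{2/3}\Big(\log^{3/2}T+H_i(\lceil T^{1/3}\rceil)\Big).\tag{4}$$
*Suppose further that a single controller satisfies $\tau_j(r)\le g(r)$ for all large $r$, and let the rescues take the controllers in cyclic order. Then, with a nonrandom $C$, (3) holds surely and (4) holds in expectation.*

The bound (4) is always $o(T)$. It is $\tilde O(T^{2/3})$ when $H_i(\ell)=O(\log\ell)$, the condition used by Kim and Lavaei. By Theorem 4.4, the almost sure bounds apply to every covered compact family that satisfies the three assumptions.

**Theorem 4.9 (Necessity of a bounded prior).** *Let $\mathcal T$ be a prior that is not bounded. For every supervisor and every $\varepsilon>0$, there are a consistent instance and a benchmark $\pi_i$ with*
$$\Pr\big(\limsup_T\mathrm{Regret}_T(i)/T\le0\big)\le1/N+\varepsilon .$$
*The plant does not depend on the disturbance, and the cost is known and time-invariant.*

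*Proof sketch of Theorems 4.8 and 4.9.* An eventual bound lets the supervisor anticipate the cost of its next rescue, so it can postpone readmission until that cost is negligible. Without such a bound, endless exploration meets recoveries that last as long as the entire past. The supervisor must then stop exploring, and Example 3 makes it guess among $N$ stopping points. Appendix B gives the complete proofs.

*Proof of Theorem 4.1.* Let $g_0$ witness one of the conditions of Definition 2.8, and put $g(r)=r\max_{s\le r}g_0(s)$. A consistent instance has $\tau_*\le g$ infinitely often in the intermittently bounded case, and eventually in the bounded case. Theorems 4.2 and 4.8 give the two values $1$.

Suppose that $\mathcal T$ is not intermittently bounded. For the settling time $\tau_i$ of any stabilizing controller, some $\psi\in\mathcal T$ then has $\psi/\tau_i\to\infty$. All non-dyadic plants of Theorem 4.3 are therefore consistent, and $p_{\rm stab}\le1/N$. If $\mathcal T$ is not bounded, Theorem 4.9 gives $p_{\rm reg}\le1/N$. A blind guess attains both values. ∎

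The last result identifies structural conditions that supply a bounded prior without any knowledge of a decay rate. It is proved in Appendix C.

**Proposition 4.10.** *Let Assumptions 2.1 and 2.5 hold, and let $\pi_i$ be stabilizing.*

*(a) Suppose that $\beta(r,t)=\beta_0(t)r$, or that trajectories with common disturbances satisfy $\|x_t-\tilde x_t\|\le\tilde\beta(\|x_0-\tilde x_0\|,t)$ globally for some $\tilde\beta\in\mathcal{KL}$. Then $\tau_i(r)=O(\log r)$.*

*(b) Suppose that $f=F(x,u)+w$, and that (1) holds with the same right-hand side for disturbances of norm up to $w_{\max}+\eta$, where $\eta>0$. Let $\alpha(r)$ be the supremum of the state norms reached from $B(r)$ under admissible disturbances. Then*
$$\tau_i(r)\le\big\lceil(1+2\alpha(r)/\eta)^n\big\rceil .$$

*(c) If in addition to the hypotheses of (b) we have $n=1$, then $\tau_i(r)=O(r)$.*

Under the hypotheses of (b), a polynomial overshoot thus suffices in every dimension, and scalar plants need no information about $\beta$ at all. The latter conclusion fails in the plane. The non-dyadic plants of Theorem 4.3 with $N=2$ satisfy these hypotheses when we take $w_{\max}=\eta=1/2$.

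## 5 Examples

We now define the plants behind the negative results. A superscript $+$ denotes the next value of a state variable.

The first two plants use a continuous quantizer $Q$. It equals $0$ on $(-\infty,3]$, equals $8k$ on $[8k-3,8k+3]$ for $k\in\mathbb N$, and is affine in between. It is nondecreasing and $4$-Lipschitz, and $|Q(z)-z_+|\le3$.

*Example 1 (for Theorem 4.3).* Let $x,u\in\mathbb R^N$, $\pi_i\equiv\mathbf e_i$ and $x_0=(8,\dots,8)$. Put
$$v_l(u)=\big(1+u_l-\max_ku_k\big)_+,\qquad m_l(x)=\max_{k\ne l}(x_k)_+ .$$
Then $\max_lv_l(u)=1$ for every input, and $v(\mathbf e_i)=\mathbf e_i$. The reference plant is the quantized integrator
$$F_l(x,u)=\big[Q(x_l)+8v_l(u)-24\operatorname{sat}(3-m_l(x))\big]_+ .$$
Let $\langle\cdot\rangle$ denote the distance to the nearest integer, and define
$$\lambda_\theta(z)=\sum_{i\ge0}\langle2^i\theta\rangle\operatorname{sat}(z-i).$$
For $\theta\in[j-1,j]$, the true plant is
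$$F^\theta_j=F_j,\qquad F_l^\theta=\big[F_l-16\operatorname{sat}\big(\lambda_\theta(x_j)-m_j(x)\big)\big]_+\quad(l\ne j).$$
Controller $j$ raises coordinate $j$ until $\lambda_\theta(x_j)$ exceeds the other coordinates. These then fall, after which coordinate $j$ falls too.

*Example 2 (for Theorem 4.5).* Let $x=(z,m)$, $x_0=(0,8)$, $w_{\max}=1$ and $\rho=2$. The controllers are $u\equiv1$ and $u\equiv-1$. With $a_k^\pm=\operatorname{sat}(1\pm2\cos(4^k\theta))$, set
$$G_\theta(z,u)=\sum_{k\ge1}\operatorname{sat}\big(8-|z-8\cdot4^k|\big)\big[a_k^+\operatorname{sat}(u)+a_k^-\operatorname{sat}(-u)\big],$$
$$F_1^\theta=\big[Q(z)+8-24\operatorname{sat}(3-m)\big]_+,\qquad F_2^\theta=\big[\min\{Q(m),8\}-8G_\theta(z,u)\big]_+ .$$
The coordinate $z$ rises past gates at the heights $8\cdot4^k$. An input of the correct sign at any gate clears $m$, and $z$ then falls.

*Example 3 (for Theorem 4.9).* Let $x=(h,y,b_2,\dots,b_N)$, $x_0=(0,0,1,\dots,1)$, $\pi_i\equiv\mathbf e_i\in\mathbb R^N$, $w_{\max}=1$ and $\rho=N$. The parameters are a nondecreasing delay $\sigma:\mathbb Z_+\to\mathbb N$ and thresholds $R_2,\dots,R_N\in\mathbb N\cup\{\infty\}$. We put $R_1=0$. Let $d(h)$ interpolate $2^{-\sigma(h)}$ linearly, with $d$ constant for $h\le0$. Set
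$$\begin{aligned}
v&=\max_{i\ge2}\min\{\operatorname{sat}(u_i),\operatorname{sat}(3b_i-1)\},\\
h^+&=\big[h+v-(1-v)\operatorname{sat}(2y-1)\big]_+,\\
y^+&=(1-v)\operatorname{sat}\big(\max\{2y,d(h)\}\big),\\
b_i^+&=\max\big\{1-\operatorname{sat}(u_i),\ \min\{\operatorname{sat}(3b_i-2),\operatorname{sat}(R_i-h)\}\big\}.
\end{aligned}$$
The cost is $c(x,u)=N\operatorname{sat}(h)+\sum_i(N-i)u_i$.

Controllers with larger indices are cheaper. However, controller $i\ge2$ first raises the height $h$ past $R_i$, and descent must wait until the timer $y$ reaches $1$.

## 6 Conclusion

For a pool that contains an asymptotically stabilizing controller, the possible growth orders of the settling time determine what a supervisor can guarantee. Stability requires a bound at infinitely many scales, and sublinear regret requires one at all large scales. For covered compact families, the bound exists automatically, but using it may require randomization.

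These results concern what is achievable in principle. Their constants depend on the instance and can be very large. Algorithm 2 controls the average state norm but need not keep the state bounded. Theorem 4.9 is proved for switching supervisors only, and we leave open whether arbitrary inputs change the regret threshold.

## References

- D. Angeli and E. Mosca. Lyapunov-based switching supervisory control of nonlinear uncertain systems. *IEEE Trans. Automatic Control*, 2002.
- R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 2002.
- A. Blass. Combinatorial cardinal characteristics of the continuum. In *Handbook of Set Theory*, 2010.
- S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.
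- C. Conley. *Isolated Invariant Sets and the Morse Index*. AMS, 1978.
- W. A. Coppel. The solution of equations by iteration. *Proc. Cambridge Philosophical Society*, 1955.
- M. Fu and B. R. Barmish. Adaptive stabilization of linear systems via switching control. *IEEE Trans. Automatic Control*, 1986.
- L. Guo. On critical stability of discrete-time adaptive nonlinear control. *IEEE Trans. Automatic Control*, 1997.
- J. P. Hespanha, D. Liberzon and A. S. Morse. Overcoming the limitations of adaptive control by means of logic-based switching. *Systems & Control Letters*, 2003.
- D. Ho, H. M. Le, J. C. Doyle and Y. Yue. Online robust control of nonlinear systems with large uncertainty. arXiv:2103.11055, 2021.
- W. Hurewicz. Über Folgen stetiger Funktionen. *Fundamenta Mathematicae*, 1927.
- J. Kim and J. Lavaei. Online bandit nonlinear control with dynamic batch length and adaptive learning rate. arXiv:2410.03230, 2024.
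- T. Lattimore and M. Hutter. Asymptotically optimal agents. *ALT*, 2011.
- Y. Li, J. A. Preiss, N. Li, Y. Lin, A. Wierman and J. Shamma. Online switching control with stability and regret guarantees. arXiv:2301.08445, 2023.
- Z. Liu. Fundamental limits of adaptive stabilization with an unknown growth exponent. arXiv:2609.02740, 2026.
- B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters*, 1985.
- D. E. Miller and E. J. Davison. An adaptive controller which provides Lyapunov stability. *IEEE Trans. Automatic Control*, 1989.
- M. Nakamura, K. Ito and H. Ishii. Online switching control as learning with experts. arXiv:2611.18352, 2026.
- L. Pitt. Probabilistic inductive inference. *J. ACM*, 1989.
- J.-B. Pomet. Remarks on sufficient information for adaptive nonlinear regulation. *IEEE CDC*, 1992.
- D. Ryabko and M. Hutter. On the possibility of learning in reactive environments with arbitrary dependence. *Theoretical Computer Science*, 2008.
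- E. D. Sontag. Smooth stabilization implies coprime factorization. *IEEE Trans. Automatic Control*, 1989.
- M. Stefanovic and M. G. Safonov. Safe adaptive switching control: stability and convergence. *IEEE Trans. Automatic Control*, 2008.
- H. Sun and A. Jadbabaie. Online learning for supervisory switching control. arXiv:2603.14762, 2026.
- L.-L. Xie and L. Guo. How much uncertainty can be dealt with by feedback? *IEEE Trans. Automatic Control*, 2000.

## Appendix A: Stability Proof

### A.1 Proof of Theorem 4.2

Call an index $k$ *good* if $\tau_*(r_k)\le\ell_k$. A trial with a good index lasts forever if it draws a controller attaining $\tau_*(r_k)$. Given the past, this has probability at least $1/N$.

If $r_k\le r<r_{k+1}$ and $\tau_*(r)\le g(r)$, then $k$ is good by monotonicity. Thus, if $\tau_*\le g$ eventually, all large indices are good. Since the index increases after each trial, there are almost surely finitely many trials. This argument uses no Lipschitz condition.

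Now suppose only that infinitely many indices are good. Once $r_k\ge A$, Lemma 3.1 shows that Line 1 never changes the index again. The indices then follow a random walk with independent increments $2$ and $3$.

Condition on the start of such a trial, with index $k$, and let $k^*\ge k+2$ be a good index. Draw all future increments and controllers in advance. The distance of the walk from $k^*$ must take a value in $\{2,3,4\}$, and from there the walk hits $k^*$ with probability at least $1/4$. Independently, the controller drawn there attains $\tau_*(r_{k^*})$ with probability at least $1/N$.

Hence the conditional probability of ever starting a trial with index above $k^*$ is at most $1-1/(4N)$. Repeating this argument shows that infinitely many trials have probability zero. The last trial never ends, so the state stays in $B(\rho)$ after its first $\ell_k$ steps. ∎

### A.2 Proof of Theorem 4.4

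Write $\Theta=\bigcup_rK_r$ with $K_r$ compact, nonempty and increasing. By Lemma 4.6, $g(r)=\sup_{\theta\in K_r}\tau_*^\theta(r)$ is finite, and it is nondecreasing. Each $\theta$ lies in $K_r$ for all large $r$, so Theorem 4.2 applies.

If $\Theta$ is compact, take $K_r=\Theta$. Every index is then good, and each trial is the last with conditional probability at least $1/N$. ∎

### A.3 Proof of Theorem 4.3

All three examples use the following criterion.

**Lemma A.1.** *Consider a globally Lipschitz closed loop and a constant $\gamma$ with $\gamma w_{\max}<\rho$. Suppose that, after a time depending only on $r$, all trajectories from $B(r)$ with common disturbances coincide and remain in $B(\gamma w_{\max})$. Suppose also that, for all small $r$, they never leave $B(r+\gamma w_{\max})$. Then the controller is a benchmark, with $\beta(r,t)=\kappa(r)2^{-t}$ for some $\kappa\in\mathcal K$.*

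*Proof.* Consider the supremum of $2^t(\|x_t\|-\gamma w_{\max})_+$ over all times and all trajectories from $B(r)$. It is finite by (2), nondecreasing in $r$, and $O(r)$ near zero. It therefore has a class $\mathcal K$ majorant. Moreover, $\delta_i(r,t)=0$ for large $t$. ∎

**Regularity.** In Example 1, $\lambda_\theta$ is nondecreasing and $1/2$-Lipschitz, so the $F^\theta$ share a Lipschitz constant. The sum defining $\lambda_\theta$ is locally finite and vanishes at integer $\theta$, where $F^\theta=F$. The family is therefore well defined and jointly continuous.

If $\lambda_\theta$ is bounded, then $\langle2^i\theta\rangle\to0$. Since $\langle2a\rangle=2\langle a\rangle$ when $\langle a\rangle\le1/4$, this sequence is eventually zero. Thus $\lambda_\theta$ is unbounded for every non-dyadic $\theta$.

**Part (a).** Let $\theta\in(j-1,j)$ be non-dyadic. Apply $\pi_j$ from $B(r)$, and write $z=x_j$ and $m=m_j(x)$. Choose $K\in\mathbb N$ with $r\le8K+3$. We always have $z^+\le z_++12$. The following facts come directly from the definition of the plant.

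1. We have $m^+\le Q(m)+1$. Thus $m\le8K+3$ at all times, and once $m\le3$, we have $m\le1$ at all later times.
2. While $m>3$, we have $z^+\ge Q(z)+7\ge z_++4$.
3. If $\lambda_\theta(z)\ge8K+4$, then $m^+\le[Q(m)-16]_++1\le\max\{m-12,1\}$.
4. If $m\le1$, then $z^+\le[Q(z)-16]_++1\le\max\{z-12,1\}$.
5. If $m\le1$ and $z\le1$, then $F^\theta=0$, and both inequalities persist.

Since $\lambda_\theta$ is unbounded, facts 1–3 give $m\le1$ within a time depending only on $r$ and $\theta$. Facts 4 and 5 then give $x_{t+1}=w_t$ after a further such time. For $r\le1$, this identity holds from the start. Lemma A.1 applies with $\gamma=1$.

**Part (b).** Run the given law on the reference plant $F$, with the given disturbances. Let $n_l(t)=\lfloor(x_{t,l}+3)/8\rfloor$, so that $n_l(0)=1$. If every $n_l(t)\ge1$, then every $m_l(x_t)\ge5$, and
$$x_{t+1,l}\ge8n_l(t)+8v_l(u_t)-1 .$$
By induction, each $n_l$ is nondecreasing, and at least one increases at each step. Hence $\|x_t\|\to\infty$ on every reference run. Also, $x_{t,l}\le8+12t$.

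Let $C_j$ be the event that $n_l$ stays bounded for all $l\ne j$. These $N$ events are disjoint, so we can fix $j$ with $\Pr(C_j)\le1/N$. Outside $C_j$, we have $m_j(x_t)\to\infty$. We can therefore choose deterministic times $t_1<t_2<\cdots$ with
$$\Pr\big(C_j^c\cap\{m_j(x_t)<k+2\text{ for some }t\ge t_k\}\big)\le\varepsilon2^{-k}.$$
Let $E$ be the event that $m_j(x_t)\ge k+2$ for all $k$ and all $t\ge t_k$. Then $\Pr(E)\ge1-1/N-\varepsilon$.

Set $a_k=8+12t_k$ and $\theta=j-1+\sum_k2^{-a_k}$. This number is not dyadic. Since $\langle2^i\theta\rangle\le\sum_{l:a_l>i}2^{i-a_l}$,
$$\lambda_\theta(a_k)=\sum_{i<a_k}\langle2^i\theta\rangle\le k+\sum_{l>k}2^{a_k-a_l}\le k+1 .$$
On $E$, this gives $\lambda_\theta(x_{t,j})\le m_j(x_t)$ for every $t$. Indeed, for $t\le t_1$ the left side is at most $2$ and the right side is at least $5$. For $t_k\le t\le t_{k+1}$, the number $k+2$ lies between the two sides.

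Thus $F^\theta=F$ along the reference trajectory on $E$. With the same seed, the law produces the same divergent trajectory on $F^\theta$. ∎

### A.4 Proof of Theorem 4.5

In Example 2, the gates have disjoint supports and $0\le G_\theta\le1$. The family is therefore jointly continuous and uniformly Lipschitz in $(x,u)$.

**Coverage.** For each $k$, at least one of $a_k^+$ and $a_k^-$ equals $1$. Choose a sign for which this happens infinitely often, and apply the corresponding controller from $B(r)$. Fix such a $k$ with $8\cdot4^k\ge r$.

While $m>3$, we have $z_++4\le z^+\le z_++12$. Within a bounded time, either $m\le3$, or $z$ enters $[8\cdot4^k-7,\,8\cdot4^k+7]$, where $G_\theta=1$. In both cases $m\le1$ at all later times.

Facts 4 and 5 of Section A.3 hold for this plant too. They give $x_{t+1}=w_t$ after a bounded time, and from the start if $r\le1$. By Lemma A.1, the controller is stabilizing.

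**Every sign sequence occurs.** Let $s_1,s_2,\dots\in\{\pm1\}$. We claim that some $\theta\in[0,2\pi]$ satisfies $s_k\cos(4^k\theta)\ge1/2$ for all $k\ge1$.

Start with $J_0=[0,2\pi/3]$. If $4^{k-1}J_{k-1}$ has length $2\pi/3$, then $4^kJ_{k-1}$ has length $2\pi+2\pi/3$. It thus contains a closed interval of length $2\pi/3$ on which $s_k\cos\ge1/2$. Call this interval $4^kJ_k$. The nested intervals $J_k$ have a common point, which proves the claim.

For this $\theta$, we have $G_\theta(8\cdot4^k,u)=0$ whenever $s_ku\le0$.

**Choice of signs.** As long as $G_\theta$ has vanished, the trajectory is $x_t=(8t,8)$. It meets gate $k$ only at time $4^k$. Let $U_k$ be the input that the law applies at that time when shown this trajectory. Choose $s_1,s_2,\dots$ successively, each to maximize the probability of
$$E_k=\{s_lU_l\le0\text{ for all }l\le k\},$$
and take the corresponding $\theta$. Then $\Pr(E_k)\ge2^{-k}$.

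For a deterministic law, $\Pr(E_k)=1$ for every $k$, which proves (a). In general, for $t\ge1$ the number $k$ of gates met before time $t$ satisfies $4^k\le t$. Hence $x_t=(8t,8)$ with probability at least $t^{-1/2}$, which proves (b). ∎

## Appendix B: Regret Proof

### B.1 Proof of Theorem 4.8

We use the following guarantee for Exp3.P (Bubeck and Cesa-Bianchi, 2012, Theorem 3.2). With $N$ arms, $M$ rounds, adaptively chosen losses in $[0,1]$ and confidence parameter $\zeta$, its regret against every fixed arm is at most $5.15\sqrt{MN\ln(N/\zeta)}$ with probability at least $1-\zeta$.

The same bound applies to any fixed prefix, by setting later losses to zero. By a union bound, the bandit regret on all prefixes of stage $s$ is $O(2^s\sqrt s)$, except with probability $16^{-s}$. By Borel–Cantelli, this holds almost surely for all large $s$.

Constants below may depend on the instance. Assumptions 2.2 and 2.5 give $|c_t(x,\pi_j(x))|=O((1+\|x\|)^2)$. They also make this function Lipschitz on each ball, uniformly in $t$ and $j$.

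**Failures.** Call the set of stages with $q_s=q$ the *$q$-th epoch*. Each epoch contains finitely many batches. A stabilizing controller $\pi_j$ cannot fail once
$$q\ge\max\{\tau_j(\lceil\rho\rceil),\ \beta(\rho,0)\},$$
where $\beta$ is its envelope. In all late epochs, therefore, no stabilizing controller is suspended. Line 1 is then never triggered, so each such epoch has at most $N$ failures.

**Rescues.** All large indices are good in the sense of Section A.1, so every rescue ends almost surely. For large $q$, a rescue in epoch $q$ starts at a state of norm at most $A(1+\rho+q)\le r_q$. Each of its trials ends the rescue with conditional probability at least $1/N$.

The probability that some rescue of epoch $q$ needs more than $q$ trials is thus at most $N(1-1/N)^q$. This is summable, so almost surely it happens in only finitely many epochs.

In the remaining late epochs, every trial has index at most $4q-3$. By Lemma 3.1, its states lie in $B(r_{4q-1})$. Within a rescue, it lasts at most $\ell_{4q-3}\le r_{4q-1}$ steps. The sum of $(1+\|x_t\|)^2$ over one rescue is therefore at most $r_{4q}^4$. For large $S$, the total over all rescues through stage $S$ is
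$$O(1)+Nq_S\,r_{4q_S}^4=O(S).\tag{5}$$

**Stability.** Suppose that time $T$ lies in a late stage $S$. The previous stage had at least $4^{S-1}-N$ successful batches, so $2^S=O(T^{1/3})$.

Assign the state at which a batch fails to the ensuing rescue. Each batch of stage $s$ then contributes at most $q_s^2\le s$ to $\sum_t(\|x_t\|-\rho)_+$. Together with (5), this bounds the sum by $O(S4^S)$, which gives (3).

**Regret.** Fix a benchmark $\pi_i$ and a late stage $s$. Since $q_s^5\le s$, each step within a batch costs at most $s$ in absolute value. No reported loss is therefore clipped.

For a batch $b$, let $Y_b$ be its actual cost. Let $Y_b(i)$ be the cost of applying $\pi_i$ for $2^s$ steps from the same state and time. The loss that each arm would receive is determined before the arm is drawn, so the guarantee for Exp3.P applies. Removing at most $N$ failed batches and rescaling gives, on every prefix of the stage,
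$$\sum_{b\text{ successful}}\big(Y_b-Y_b(i)\big)\le2s2^s\big(O(2^s\sqrt s)+N\big)=O(s^{3/2}4^s).$$

At the start of a batch, the actual state and the benchmark state both lie in $B(\bar r)$. Their continuations under $\pi_i$ stay in a fixed ball. Hence $Y_b(i)$ exceeds the benchmark's cost over the same steps by at most $O(H_i(2^s))$.

The failed batches and a possible unfinished batch add $O(s2^s)$ to the regret. The rescues add $O(S)$ in total, by (5). The finitely many early stages add an almost surely finite amount. Summing over stages gives
$$\mathrm{Regret}_T(i)\le O\big(4^S(S^{3/2}+H_i(2^S))\big).$$
Since $\delta_i(\bar r,\cdot)$ is nonincreasing, $H_i(c\ell)\le cH_i(\ell)$ for $c\in\mathbb N$. This proves (4).

**Cyclic rescues.** Under the additional hypothesis, there is $k_0$ with $\tau_j(r_k)\le\ell_k$ for all $k\ge k_0$. Every cyclic rescue then ends within $k_0+N$ trials.

The number of early batches is nonrandom, and their rescues start in a fixed ball. By (2), the indices, lengths and states of these rescues have nonrandom bounds. Thus (5) and (3) hold surely with nonrandom constants.

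The only remaining exceptional events are those of Exp3.P. They add at most $\sum_s16^{-s}\,O(s8^s)=O(1)$ to the expected regret. ∎

### B.2 Proof of Theorem 4.9

The plant of Example 3 is globally Lipschitz, because all its products have bounded Lipschitz factors. The cost is Lipschitz as well.

**Step 1: the benchmarks.** Apply $\pi_i$ with $R_i<\infty$ from any state in $B(r)$.

For $i=1$, we have $v=0$ throughout. For $i\ge2$, we have $v=1$ while $b_i>2/3$, so the height rises. Once $b_i\le2/3$ or $h\ge R_i$, both $b_i$ and $v$ vanish at all later times. In either case, $v=0$ permanently after at most $R_i+2$ steps, and $h\le\bar h:=\max\{r,R_i\}+2$.

From then on, $h$ does not rise. The timer reaches $1$ within $\sigma(\bar h)+1$ steps, and $h$ reaches $0$ within $\bar h$ more. The final state does not depend on the initial state and has norm at most $\sqrt N$. If $r\le1/3$, then $v=0$ from the start and $\|x_t\|\le r+\sqrt N$. By Lemma A.1, $\pi_i$ is a benchmark, and for large $r$,
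$$\tau_i(r)\le\sigma(r+2)+O(r).\tag{6}$$

**Step 2: runs of a supervisor.** From $x_0$, switching keeps $h\in\mathbb Z_+$, $b_i\in\{0,1\}$ and $y\in\{0,1,\frac12,\frac14,\dots\}$. The height changes by at most one per step and falls only when $y=1$. Let $\nu_a$ be the first time at height $a\ge1$, and let $h_{\max}=\sup_th_t$. Two properties follow.

- *Delay.* At time $\nu_a$, the timer is $0$. While $h\ge a$, we have $y^+\le\max\{2y,2^{-\sigma(a)}\}$. Hence $h\ge a$ throughout $[\nu_a,\nu_a+\sigma(a)]$.
- *Locality.* Suppose that two plants have the same $\sigma(h)$ for $h<a$ and the same $\min\{R_i,a\}$ for all $i$. Then runs with the same seed agree up to time $\nu_a$, and forever if $\nu_a=\infty$.

Suppose that exactly $R_1,\dots,R_k$ are finite, and put $n_T=|\{t<T:h_t\ge1\}|$. The benchmark $\pi_k$ eventually pays $N-k$ per step. Each use of a controller above $k$ saves at most $N-1$ and is followed by a step with $h\ge1$, which incurs the charge $N$. Therefore
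$$\mathrm{Regret}_T(k)\ge n_T+|\{t<T:I_t<k\}|-O(1).$$
If $h_{\max}<R_k$, each use of controller $k$ is also followed by $h\ge1$, and the right side is at least $T-O(1)$. Consequently,
$$\limsup_T\mathrm{Regret}_T(k)/T\le0\quad\Longrightarrow\quad h_{\max}\ge R_k\ \text{ and }\ n_T=o(T).\tag{7}$$

**Step 3: endless exploration fails.** Fix the supervisor. There are countably many pairs $(\sigma,R)$ with $\sigma$ eventually constant. For each, choose $D_{\sigma,R}:\mathbb N\to\mathbb N$ such that, on the corresponding plant,
$$\Pr\big(D_{\sigma,R}(r)<\nu_{r+2}<\infty\big)\le2^{-r}.$$
A single function $g$ eventually bounds each of these countably many functions. Since $\mathcal T$ is not bounded, some $\psi\in\mathcal T$ exceeds $g$ infinitely often. Fix this $\psi$.

Call $\sigma$ *admissible* if $\sigma(h)\le\psi(\max\{h-2,1\})$ for all $h$. By (6), admissible delays give consistent instances.

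*Claim.* Given $R$, any nondecreasing admissible values $\sigma(0),\dots,\sigma(a)$ have a nondecreasing admissible extension for which
$$\Pr\big(h_{\max}=\infty\text{ and }n_T=o(T)\big)=0.\tag{8}$$

To prove it, first extend $\sigma$ by its last value. Choose $r>a$ with $\psi(r)\ge D_{\sigma,R}(r)$, and redefine $\sigma=\psi(r)$ on $[r+2,\infty)$. This preserves monotonicity and admissibility. Repeat with the new $\sigma$ and with $a=r+2$, and let the final $\sigma$ be the pointwise limit.

By locality, for each chosen $r$ the law of $\nu_{r+2}$ is unaffected by that modification and by all later ones. Thus, on the final plant,
$$\Pr\big(\psi(r)<\nu_{r+2}<\infty\big)\le2^{-r}.$$
By Borel–Cantelli, almost every run with $h_{\max}=\infty$ has $\nu_{r+2}\le\psi(r)$ for all but finitely many chosen $r$. The delay property then gives $n_T\ge T/2$ at the times $T=\nu_{r+2}+\psi(r)$, which tend to infinity. This proves the claim.

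**Step 4: $N$ disjoint events.** Let $p$ be the supervisor's infimal probability of sublinear regret over consistent instances and their benchmarks. Fix $\eta>0$. Start with $\sigma(0)=1$ and $R_2=\dots=R_N=\infty$. For $k=1,\dots,N$, proceed as follows.

Extend the values $\sigma(0),\dots,\sigma(R_k)$ by the claim. On this plant, (7) and (8) give $\Pr(R_k\le h_{\max}<\infty)\ge p$. Choose an integer $R_{k+1}>R_k$ with
$$\Pr(R_k\le h_{\max}<R_{k+1})\ge p-\eta .\tag{9}$$
If $k<N$, install $R_{k+1}$ as the threshold of controller $k+1$, keep $\sigma(0),\dots,\sigma(R_{k+1})$, and continue.

By locality, later changes preserve (9). On the last plant, all $N$ events in (9) have probability at least $p-\eta$, and they are disjoint. Thus $p\le1/N+\eta$. Letting $\eta\to0$ gives $p\le1/N$, which proves the theorem. ∎

## Appendix C: Proof of Proposition 4.10

**(a)** In the first case, choose $s$ with $\beta_0(s)\le1/2$. In the second, choose $s$ with $\tilde\beta(1,s)\le1/2$ and cut the segment from $0$ to $x_0$ into at most $\|x_0\|+1$ pieces of length at most one. The trajectory from $0$ stays in $B(\rho)$. Both cases give
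$$\|x_s\|\le(\|x_0\|+1)/2+\rho .$$
After $O(\log r)$ repetitions the state is in $B(2\rho+2)$, from which it settles in constant time.

**(b)** We close a loop, as in the theory of chain recurrence (Conley, 1978). Suppose that a trajectory from $B(r)$ has $\|x_t\|>\rho$ at a time $t\ge(1+2\alpha(r)/\eta)^n$. Comparing volumes shows that $\|x_s-x_{s'}\|\le\eta$ for some $s<s'\le t$.

Changing $w_{s'-1}$ by at most $\eta$ sends the state back to $x_s$. We may repeat this loop any number of times and then follow the original trajectory to $x_t$. This produces states outside $B(\rho)$ at arbitrarily late times from the same initial state, contradicting (1).

**(c)** By (b), it suffices to show that $\alpha(r)=O(r)$. We use a one-dimensional argument in the style of Coppel (1955).

Suppose that $\rho<x_s\le x_t$ for some $s<t$, and let $\Phi$ be the closed-loop map from time $s$ to time $t$. Repeating these disturbances periodically shows that every orbit of $\Phi$ eventually stays in $[-\rho,\rho]$. Hence $\Phi$ has no fixed point in $(\rho,\infty)$. Since $\Phi(x_s)\ge x_s$, continuity gives $\Phi(x)>x$ on all of $(\rho,\infty)$. The orbit of $x_s$ then increases forever, a contradiction. The same argument applies below $-\rho$.

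On each side of $[-\rho,\rho]$, the first visit is therefore the farthest. The earlier of these two first visits is the initial state or follows a state in $[-\rho,\rho]$. The later one follows a state in $[-\rho,\rho]$ or on the opposite side. Two applications of (2) give
$$1+\alpha(r)\le A^2\big(1+\max\{r,\rho\}\big).\qquad∎$$
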